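\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,framed,appendix}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\title{One Route for Every Fuel Function\\ in Joint Routing and Speed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed route with time windows, one timetable minimizes every convex fuel cost. We ask how much of this independence survives when the route is also a decision, and give tight answers for one vehicle with $n$ customers, symmetric distances and no service times. There is always a route that, after all distances are divided by $O(n/\log^2 n)$, costs no more than the original optimum under every convex fuel function. This factor is best possible, already on a line and for the quadratic functions used for ships. For the two-parameter family of functions used for trucks, one route is within a factor $O(\log n/\log\log n)$ of optimal for all parameter values, and this is also best possible. Both upper bounds use a procedure that merges a slow route with a short one while keeping all time windows. With two vehicles, service times, or asymmetric distances, the first factor cannot be bounded by any function of $n$.
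\end{abstract}

\section{Introduction}
The relation between speed and fuel consumption is seldom known exactly when a route is planned. It changes with the vehicle, its condition and the weather. Once the route is fixed, this uncertainty does no harm, because the same service times are optimal for every convex non-decreasing fuel function \citep{norstad,hvattum}.

\citet{fukasawa} introduced the joint routing and speed optimization problem (JRSP), in which routes and speeds are chosen together under an arbitrary strictly convex differentiable fuel function. Their algorithm rests on a description of optimal speeds that does not involve this function. The optimal route does depend on it, which suggests the following question.
\begin{framed}
Can a route be chosen before the fuel function is known, so that it is close to optimal whichever function applies? How large is the unavoidable loss?
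\end{framed}

The difficulty is that fuel functions disagree about what makes a route good. A flat function rewards short routes, a steep one rewards routes with a low top speed, and a function that starts to rise at some threshold only penalizes travel above that threshold. Routes that are good in these different senses may serve the same customer at very different times, so they cannot simply be cut and joined.

We answer the question for one vehicle with symmetric distances and no service times. For general convex functions we measure the loss by the \emph{stretch} of a route. This is the factor by which the map must be shrunk for the route to match the original optimum under every fuel function. Our contributions are the following.
\begin{itemize}
\item The best stretch that can be guaranteed with $n$ customers is $\Theta(n/\log^2 n)$. The lower bound uses only quadratic functions, the form taken in the maritime experiments of \citet{fukasawa}.
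\item For the functions $\pi_1/v+\pi_2v^2$ of their road experiments, the loss is exponentially smaller. The best approximation ratio that one route can guarantee for all $\pi_1,\pi_2>0$ is $\Theta(\log n/\log\log n)$.
\item Let $L$ be the length of a shortest feasible route when speed is unlimited. For every integer $\alpha\ge2$, any feasible schedule can be shortened to length $O(L(1+\log_\alpha n))$ while its stretch and its top speed grow by a factor $O(\alpha)$.
\item If we allow a second vehicle, service times, or asymmetric distances, then the best stretch is unbounded on instances with at most four customers.
\end{itemize}
The upper bounds are existence results, and we have not optimized their constants.

Section~\ref{sec:lit} discusses related work. Section~\ref{sec:problem} states the main results and reformulates the problem in terms of time slots. Section~\ref{sec:merge} presents the merging procedure, and Section~\ref{sec:all} constructs a route for all fuel functions. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.

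\section{Literature Review}\label{sec:lit}
\subsection{Speed optimization}
\citet{fagerholt} studied speed optimization on a fixed route. \citet{norstad} gave a recursive algorithm that never evaluates the fuel function, and \citet{hvattum} proved that it is exact. The same invariance is known for taut strings \citep{veinott} and preemptive processor speed scaling \citep{yao}. Routing and speed decisions are combined in the pollution-routing problem of \citet{bektas} and in the JRSP. Both take the fuel function as input. We know of no earlier worst-case bound on the loss from choosing the route without it.

\subsection{Routing with time windows at increased speed}
\citet{fw} gave an $8$-approximation for the least top speed at which all customers with unit-length windows can be served. They trim the windows to common periods, and compensate by driving back and forth along an optimal tour. Our slot formulation extends their idea to arbitrary windows and convex costs. \citet{gao} approximate speed and length together for windows of special structure, and give an $O(\log n)$-approximation for length alone when speed is unlimited. Their bicriteria results compare the length with that of the best tour obeying the given speed limit. Our merging procedure compares it with the unrestricted minimum $L$, for arbitrary windows. In this respect it is an analogue of shallow-light trees \citep{abp,kry}.

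\subsection{Simultaneous approximation}
One solution can be within a constant factor of optimal for a whole family of norms in restricted-assignment load balancing \citep{azar,goel}, in the traveling salesman problem with norms of the visit times \citep{golovin,gupta}, and in tree covering \citep{kaul}. Our stretch is modeled on the approximate majorization of \citet{goel}. Our results show that no such constant exists for speeds under time windows.

We also use two ideas from analysis. The treatment of fast stretches of a route in Section~\ref{sec:merge} follows the Calder\'on--Zygmund decomposition \citep[see][]{stein}. The customer classes of Section~\ref{sec:all} follow the usual discretization of a $K$-functional in interpolation theory \citep[see][]{bk}.

\section{Problem Description and Formulation}\label{sec:problem}
\subsection{Problem description}
There are a depot and $n\ge2$ customers. Distances are non-negative and symmetric, and satisfy the triangle inequality. Customer $i$ has a time window $W_i=[a_i,b_i]\subseteq[0,T]$, where $T>0$, and is served instantaneously. We call the customer \emph{fixed} if $a_i=b_i$ and \emph{flexible} otherwise. A single vehicle serves all customers. We treat its departure and return as two additional fixed customers at the depot, with windows $\{0\}$ and $\{T\}$.

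A \emph{schedule} is a route together with non-decreasing service times that lie in the windows. An arc $a$ of positive length $d_a$ must be given positive time, and $v_a$ denotes its length divided by that time. Arcs of length zero are ignored. We assume that a schedule exists, and write $L$ for the least length of a schedule. Speed limits are discussed in Remark~\ref{rem:limit}.

As observed by \citet{fukasawa}, a vehicle with spare time can drive at the most economical speed $v_F$ and then wait. A convex consumption rate $f$ per unit distance therefore acts as the non-decreasing function $f(\max\{v,v_F\})$, and we always make this replacement. Let $\F$ be the set of convex non-decreasing functions $f:[0,\infty)\to[0,\infty)$. For a schedule $S$, a function $f\in\F$ and $\rho>0$, define
\[
c_f^{\rho}(S)=\sum_a\frac{d_a}{\rho}\,f\Big(\frac{v_a}{\rho}\Big),\qquad c_f(S)=c_f^1(S),\qquad \OPT_f=\min_S c_f(S).
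\]
Thus $c_f^\rho(S)$ is the cost of $S$ on a map shrunk by the factor $\rho$.

\begin{definition}
A route has \emph{stretch} at most $\rho$ if, for every $f\in\F$, some schedule $S$ on that route satisfies $c_f^\rho(S)\le\OPT_f$.
\end{definition}

\noindent For $f(v)=v^p$, this inequality says that the $L_{p+1}$-norm of the speed, as a function of time, is within a factor $\rho$ of its minimum. The next two propositions are our main results. All constants implicit in asymptotic notation are absolute.

\begin{proposition}\label{prop:all}
\textup{(a)} Every instance has a route of stretch $O(n/\log^2n)$. The same service times can be used for all $f\in\F$.

\textup{(b)} For every large $n$ there is an instance on the real line in which every route has stretch $\Omega(n/\log^2n)$. This remains true if only positive strictly convex quadratic consumption rates are considered.
\end{proposition}

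\begin{proposition}\label{prop:road}
Consider the consumption rates $f(v)=\pi_1/v+\pi_2v^2$ with $\pi_1,\pi_2>0$.

\textup{(a)} Every instance has a schedule $S$ with $c_f(S)\le O(\log n/\log\log n)\,\OPT_f$ for all these rates.

\textup{(b)} For every large $n$ there is an instance on the real line in which every route costs $\Omega(\log n/\log\log n)\,\OPT_f$ under one of these rates, however its service times are chosen.
\end{proposition}

\begin{remark}\label{rem:limit}
Suppose that the instance is feasible under a speed limit $u$, and let $S$ and $\rho$ be given by Proposition~\ref{prop:all}(a). Apply the guarantee to $f(v)+A(v-u)_+$ and let $A\to\infty$. It follows that, on the shrunk map, $S$ obeys the limit and costs at most the original speed-limited optimum. For a fleet in which customers have already been allocated to vehicles, both upper bounds apply to each vehicle separately.
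\end{remark}

It is convenient to let the vehicle turn anywhere. Embed the vertices isometrically in $\mathbb{R}^{n+1}$ with the maximum norm, by mapping each vertex to its vector of distances. A \emph{trajectory} is a continuous piecewise linear curve $\gamma$ on $[0,T]$ that visits every customer during its window. Its cost is $\int_0^T g(\|\gamma'\|)$, where $g(v)=vf(v)$. Every schedule is a trajectory with the same cost. Conversely, $g$ is convex and non-decreasing. By Jensen's inequality, joining the successive visits of a trajectory at constant speed gives a schedule that costs no more under any $f\in\F$.

Let $\F_0=\{f\in\F: f(0)=0\}$. Convexity gives
\begin{equation}\label{eq:scale}
f(\varepsilon v)\le\varepsilon f(v)\qquad\text{for } f\in\F_0,\ 0\le\varepsilon\le1.
\end{equation}
Both $\F$ and $\F_0$ are closed under replacing $f$ by $f(\cdot/\rho)/\rho$. Hence guarantees that hold for all functions in one of these sets can be composed, and their factors multiply.

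\subsection{A slot formulation}\label{sec:slots}
We replace the windows by $O(n)$ time slots, with a prescribed position of the vehicle at the end of each slot. Define
\[
\sigma(t)=\min_i\max\{|t-a_i|,\,|t-b_i|\},
\]
where $i$ includes the two depot visits. Then $[t-\sigma(t),t+\sigma(t)]$ is the smallest interval centered at $t$ that contains a whole window, and it lies in $[0,T]$. The function $\sigma$ is $1$-Lipschitz, so both endpoints of this interval are non-decreasing in $t$.

\begin{lemma}\label{lem:slots}
There are times $0=\theta_0<\dots<\theta_m=T$ with $m\le2n+1$ for which the following holds. Put $I_k=[\theta_{k-1},\theta_k]$, $\delta_k=|I_k|$ and $I_k^*=[\theta_{k-1}-\sigma(\theta_{k-1}),\,\theta_k+\sigma(\theta_k)]$.
\begin{enumerate}
\item Both $\sigma(\theta_{k-1})$ and $\sigma(\theta_k)$ are at most $10\delta_k$, so $|I_k^*|\le21\delta_k$.
\item The service time of every fixed customer is one of the $\theta_k$.
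\item If $i$ is flexible and $t\in W_i$, then some $k$ satisfies $I_k\subseteq W_i$ and $t\in I_k^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
The construction is in Appendix~\ref{app:slots}.
\end{proof}

We call $I_k$ \emph{slot} $k$. Let the \emph{anchor} $p_k$ be the location of a customer whose window lies in $[\theta_k-\sigma(\theta_k),\theta_k+\sigma(\theta_k)]$. By feasibility, every fixed customer with service time $\theta_k$ is located at $p_k$.

\begin{definition}
An \emph{assignment} maps each flexible customer to a slot contained in its window. The \emph{load} $\ell_k$ of slot $k$ is the length of a shortest walk from $p_{k-1}$ to $p_k$ through the customers assigned to it. For $y\in\mathbb{R}_+^m$, let $\Phi_f(y)=\sum_ky_kf(y_k/\delta_k)$. Let $Z_f$ be the minimum of $\Phi_f(\ell)$ over all assignments.
\end{definition}

\noindent The function $\Phi_f$ is convex and non-decreasing. Driving each walk at constant speed turns an assignment into a trajectory of cost $\Phi_f(\ell)$. The converse holds on $\F_0$ up to a constant stretch.

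\begin{proposition}\label{prop:slots}
For every schedule $S$ there is an assignment whose loads satisfy $\Phi_f(\ell/504)\le c_f(S)$ for all $f\in\F_0$.
\end{proposition}
\begin{proof}
Let $\gamma$ be the trajectory of $S$, and let $w=\|\gamma'\|$. By Lemma~\ref{lem:slots}, we can assign each flexible customer to a slot $k$ such that $\gamma$ visits it during $I_k^*$. The trajectory also visits $p_{k-1}$ and $p_k$ during $I_k^*$. Walking back and forth along it gives $\ell_k\le3\int_{I_k^*}w$.

Let $\M w(t)$ be the supremum of the averages of $w$ over the subintervals of $[0,T]$ that contain $t$. Then $\ell_k/\delta_k\le63\,\M w(t)$ for all $t\in I_k$. By Lemma~\ref{lem:max} in Appendix~\ref{app:max},
\[
\Phi_f(\ell/504)\le\int_0^Tg(\M w/8)\le\int_0^Tg(w)=c_f(S).\qedhere
\]
\end{proof}

\section{The Merging Procedure}\label{sec:merge}
Proposition~\ref{prop:slots} does not cover the constant term of a fuel function, which charges for distance. We control distance by merging a given schedule with a shortest one.

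\begin{proposition}\label{prop:merge}
There is a constant $C$ with the following property. For every schedule $S$ and integer $\alpha\ge2$, there is a schedule $S'$ of length $O(L(1+\log_\alpha n))$ such that
\[
c_f^{C\alpha}(S')\le c_f(S)\qquad\text{for all }f\in\F .
\]
In particular, the top speed of $S'$ is at most $C\alpha$ times that of $S$.
\end{proposition}

The idea is to follow the shortest schedule where it is slow enough, and to follow $S$ elsewhere. Customers missed in this way are collected by excursions. Each excursion also clears a part of the shortest route, which pays for it.

\begin{proof}
We may assume that $L>0$. Let $\gamma$ be the trajectory of $S$, let $\bar v>0$ be its mean speed over $[0,T]$, and put $v(t)=\max\{\|\gamma'(t)\|,\bar v\}$. Since $g$ is convex and $g(0)=0$,
\[
\int_0^T g(v/2)\le\frac12\int_0^T g(\|\gamma'\|)+\frac T2\,g(\bar v)\le c_f(S).
\]
It therefore suffices to find a trajectory of the stated length whose speed at time $t$ is $O(\alpha v(t))$. Replace the clock $t$ by $\int_0^tv$, and transform the windows accordingly. Now $\gamma$ has speed at most $1$, and we need speed $O(\alpha)$. We define $\sigma$ and the slots in the new clock.

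\emph{Step 1: positions at the slot boundaries.}
Let $\Gamma$ be a trajectory of length $L$, and let $\Omega=\{t:\M\|\Gamma'\|(t)>1\}$. By Lemma~\ref{lem:max}, $|\Omega|\le2L$. Define
\[
E(t)=\big(\|\gamma(t)-\Gamma(t)\|-2\sigma(t)\big)_+ .
\]
Some customer is visited by both trajectories within time $\sigma(t)$ of $t$. If $t\notin\Omega$, each trajectory travels at most $\sigma(t)$ between $t$ and that visit, so $E(t)=0$. Thus $E'=0$ almost everywhere outside $\Omega$, and $|E'|\le\|\Gamma'\|+3$ almost everywhere. The numbers $V_k=\int_{I_k}(|E'|+\|\Gamma'\|)$ therefore sum to at most $8L$.

Let $\beta_k$ be the point on the segment from $\Gamma(\theta_k)$ to $\gamma(\theta_k)$ at distance $E(\theta_k)$ from $\Gamma(\theta_k)$. It lies within $2\sigma(\theta_k)$ of $\gamma(\theta_k)$. The new trajectory is at $\beta_k$ at time $\theta_k$, and so it serves all fixed customers. In slot $k$ it drives, at constant speed, a walk of length $O(\alpha\delta_k)$ that we now construct.

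\emph{Step 2: the basic walks.}
Give each flexible customer $i$ a \emph{home} slot $k$ such that $I_k\subseteq W_i$ and $\gamma$ visits $i$ during $I_k^*$. The \emph{replay} of slot $k$ is the closed walk that goes from $\beta_{k-1}$ to $\gamma(\theta_{k-1})$, traverses $\gamma|_{I_k^*}$ in both directions, and returns. It has length $O(\delta_k)$ and serves all customers with home $k$.

Call slot $k$ \emph{busy} if $I_k\subseteq\Omega$. In a busy slot, we perform the replay and then go straight to $\beta_k$. This takes length $O(\delta_k)$, so the busy slots contribute $O(L)$ in total.

In any other slot, we go from $\beta_{k-1}$ to $\Gamma(\theta_{k-1})$, follow $\Gamma$ to $\Gamma(\theta_k)$, and go to $\beta_k$. The slot contains a time outside $\Omega$. Hence $E$ vanishes somewhere in it, and $\Gamma$ travels at most $\delta_k$ during it. The walk thus has length at most $V_k\le5\delta_k$. These walks also contribute $O(L)$.

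\emph{Step 3: the excursions.}
Let $t_i\in W_i$ be the time at which $\Gamma$ serves $i$, and let $z_i\in[0,L]$ be the distance it has traveled by then. A customer not yet served has a home $k$ that is not busy, and either $t_i<\theta_{k-1}$ or $t_i>\theta_k$. We add excursions for the customers of the first kind, and consider only these below. The second kind is treated in the same way with time reversed.

For each $j\ge0$, partition $[0,2L)$ into half-open \emph{cells} of level $j$ and length $2L\alpha^{-j}$. Scan the slots in order, and suppose that some customer with home $k$ is still unserved. Choose the level whose cell length $\Delta$ satisfies $\delta_k\le\Delta<\alpha\delta_k$, or level $0$ if $\delta_k>2L$. In both cases $\Delta<\alpha\delta_k$.

Let $z$ be the distance traveled by $\Gamma$ up to time $\theta_{k-1}$. Call an unserved customer \emph{available} if $t_i\le\theta_{k-1}$. Its home is slot $k$ or a later one, so its window contains $I_k$. Available customers have $z_i\le z$. Every unserved customer with $z_i<z$ or with home $k$ is available. There are two possibilities.
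\begin{enumerate}
\item Some unserved customer with home $k$ has $z_i$ in a cell $J$ of the chosen level with $z\notin J$. Then $J$ lies entirely below $z$. Also the level is positive, so $\delta_k\le\Delta$. Perform the replay, and on reaching this customer traverse the part of $\Gamma$ corresponding to $J$ in both directions. The excursion has length $O(\Delta)$ and leaves no unserved customer in $J$. This happens at most once for each cell.
\item All unserved customers with home $k$ lie in the cell $J$ that contains $z$. Go back along $\Gamma$ from $z$ to the first available customer in $J$, and return. The excursion has length at most $2\Delta$, and leaves no unserved customer in $J$ below $z$. Excursions of this type for the same cell therefore use non-overlapping parts of $J$, and have total length at most $2|J|$.
\end{enumerate}
In both cases the customers with home $k$ are served, and the added length is $O(\alpha\delta_k)$. Each cell $J$ is charged $O(|J|)$, and at most $m$ cells are charged. With $j^*=\lceil\log_\alpha m\rceil$, the cells of levels below $j^*$ have total length $2Lj^*$. The remaining charged cells have total length at most $2Lm\alpha^{-j^*}\le2L$. This proves the bound on the length.
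\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:road}(a)]
Here $v_F^3=\pi_1/(2\pi_2)$. After waiting is taken into account, $f(v)=3\pi_2v_F^2$ for $v\le v_F$ and $f(v)=\pi_2(2v_F^3/v+v^2)$ for $v\ge v_F$. Hence
\begin{equation}\label{eq:road}
\pi_2\max\{3v_F^2,\,v^2\}\le f(v)\le\pi_2(3v_F^2+v^2).
\end{equation}
Apply Proposition~\ref{prop:merge} to an optimal schedule for the function $v^2$, with $\alpha=\max\{2,\lceil(\log n)^{1/4}\rceil\}$. The resulting schedule $S'$ has length $O(L\log n/\log\log n)$, and $c_{v^2}(S')\le(C\alpha)^3\OPT_{v^2}=O((\log n)^{3/4})\OPT_{v^2}$. By \eqref{eq:road}, $\OPT_f$ is at least each of $3\pi_2v_F^2L$ and $\pi_2\OPT_{v^2}$. The upper bound in \eqref{eq:road} now gives the claim.
\end{proof}

\section{A Route for All Fuel Functions}\label{sec:all}
Let $N=\max\{2n+1,N_0\}$, and set
\[
h=\Big\lfloor\frac{\log_2N}{10}\Big\rfloor,\qquad H=2^h,\qquad\rho=\frac{4N}{h\ln N}.
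\]
Then $\rho=O(n/\log^2n)$. We take the constant $N_0$ large enough that
\begin{equation}\label{eq:par}
\rho H\ge N,\qquad\rho\ge8H^6N^{1/4},\qquad H^{11}>4N .
\end{equation}
The purpose of this section is to prove the following statement about the slot formulation.

\begin{proposition}\label{prop:assign}
There is an assignment whose loads satisfy $\Phi_f(\ell/(89\rho))\le Z_f$ for all $f\in\F_0$.
\end{proposition}

We first give each customer a slot in which it can be served with little distance, and a slot in which it can be served at low speed. If neither choice is good for all fuel functions, we look between the two slots for a detour that is comparable to travel which every assignment must perform. A counting argument shows that such a detour can be absent only if there are $\Omega(\rho\log^2\rho)$ slots.

\subsection{Baseline, budgets and customer classes}
The \emph{baseline} goes straight from anchor to anchor. Let $e_k=\|p_k-p_{k-1}\|$ and $x_k=e_1+\dots+e_{k-1}$. We identify points of the baseline with the distance traveled, so that slot $k$ corresponds to the \emph{leg} $[x_k,x_{k+1}]$. Let $w(z)=e_k/\delta_k$ be the speed at a point $z$ inside this leg. Let $\tau(U)=\int_Udz/w(z)$ be the time spent on a set $U$ of positive length. Every assignment has $\ell\ge e$. Together with Jensen's inequality, this gives
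\begin{equation}\label{eq:base}
\int f(w(z))\,dz=\Phi_f(e)\le Z_f,\qquad |U|\,f\Big(\frac{|U|}{\tau(U)}\Big)\le\int_Uf(w(z))\,dz .
\end{equation}

We serve customers in slot $k$ by \emph{detours}, which are connected unions of segments that contain $p_{k-1}$ or $p_k$. If the detours of slot $k$ have total length $y_k$, then its load is at most $e_k+2y_k$.

\begin{definition}
A vector $y\in\mathbb{R}^m_+$ is \emph{$C$-affordable} if $\Phi_f(y/(C\rho))\le Z_f$ for all $f\in\F_0$. A number $d\ge0$ is \emph{negligible} in slot $k$ if $d\,f(d/(\rho\delta_k))\le Z_f/H$ for all $f\in\F_0$.
\end{definition}

\noindent By convexity, the sum of a $C$-affordable and a $C'$-affordable vector is $(C+C')$-affordable. The vector $e$ is $1$-affordable. So is any vector whose entries are negligible in their slots, because $m\le\rho H$.

The \emph{overflow} of an assignment at speed $\lambda$ is the total load of the slots with $\ell_k>\lambda\delta_k$. Let $\kappa(\lambda)$ be the least overflow of any assignment. It is zero for large $\lambda$. Choose $\lambda_0>0$ smaller than every positive ratio $\ell_k/\delta_k$ of every assignment. For $c=1,2,\dots$, put $K_c=\kappa(\lambda_{c-1})$, and stop if $K_c=0$. Otherwise let $\lambda_c$ be the first of $2\lambda_{c-1},4\lambda_{c-1},8\lambda_{c-1},\dots$ with $\kappa(\lambda_c)\le K_c/2$. Then $\kappa(\lambda_c/2)>K_c/2$, and we obtain
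\begin{equation}\label{eq:class}
\lambda_c\ge2\lambda_{c-1},\qquad K_{c+1}\le K_c/2,\qquad K_c\,f(\lambda_c/2)\le2Z_f\quad\text{for all }f\in\F_0 .
\end{equation}

Let $A_c$ be an assignment that attains $\kappa(\lambda_c)$. The \emph{class} of a flexible customer is the least $c\ge0$ such that its slot $t$ under $A_c$ has load at most $\lambda_c\delta_t$. The class exists because the last assignment has no overflow. A customer of class $0$ lies on a walk of length zero, and we serve it in that slot for free.

For a customer of class $c\ge1$, we call $t$ its \emph{slow slot}. Its \emph{short slot} $s$ is its slot under $A_{c-1}$, and its \emph{short walk} is the walk of $A_{c-1}$ in that slot. The short walks of class $c$ all count toward the overflow of $A_{c-1}$, so their total length is at most $K_c$. Every slot between $s$ and $t$ lies in the customer's window.

We construct detours for the customers with $s\le t$. Those with $s>t$ are treated in the same way with time reversed. There are three cases. When discussing one customer, we write $K=K_c$ and $\lambda=\lambda_c$.

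\subsection{Case 1: $\lambda\delta_t$ is negligible in slot $t$}
We serve the customer in slot $t$, using the walk of $A_c$ as a detour. This walk has length at most $\lambda_c\delta_t$, and it is shared by all customers of class $c$ with slow slot $t$. If several classes use slot $t$, their values $\lambda_c\delta_t$ sum to at most twice the largest, by \eqref{eq:class}. The vector of these detour lengths is therefore $2$-affordable.

\subsection{Case 2: $HK$ is negligible in a slot near $s$}
Suppose that Case 1 does not apply, but $HK$ is negligible in a slot $o$ with $s\le o\le t$ and $x_o-x_s\le HK$. We serve the customer in slot $o$. The detour for class $c$ consists of the part of the baseline in $[x_o-HK,x_o]$ and the short walks of the customers concerned. It is connected, because the short walk of slot $s$ starts at $x_s$. Its length is at most $2HK_c$. Summing over classes with \eqref{eq:class}, the vector of these detour lengths is $4$-affordable.

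\subsection{Case 3: the remaining customers}
For $r>0$, write $U_s(r)=[x_s+r/2,\,x_s+r]$. The next lemma finds a slot in which a distance $Hr$ can be covered at no more than $2\rho$ times the mean speed of the baseline on $U_s(r)$.

\begin{lemma}\label{lem:key}
For every customer in Case 3, there are a number $r\ge K$ and a slot $o$ with $s<o\le t$ such that
\begin{equation}\label{eq:key}
r<x_o-x_s\le Hr\qquad\text{and}\qquad\delta_o\ge H\,\tau(U_s(r))/\rho .
\end{equation}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:hard}
\delta_t>\frac K\lambda,\qquad\text{and}\qquad\delta_o<\frac{4H^3K}{\rho\lambda}\quad\text{whenever } s\le o\le t,\ x_o-x_s\le HK .
\end{equation}
If $\lambda\delta_t\le K$, then \eqref{eq:scale} and \eqref{eq:class} give $\lambda\delta_tf(\lambda/\rho)\le4Z_f/\rho\le Z_f/H$, which is Case 1. If a slot $o$ violates the second inequality, then
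\[
HK\,f\Big(\frac{HK}{\rho\delta_o}\Big)\le HK\,f\Big(\frac{\lambda}{4H^2}\Big)\le\frac{Kf(\lambda/2)}{2H}\le\frac{Z_f}H,
\]
which is Case 2. This proves \eqref{eq:hard}. Since $\rho\ge4H^3$, it also follows that $x_t-x_s>HK$.

Suppose that no pair $(r,o)$ as in the lemma exists. Define
\[
\mu(r)=\max\{\delta_o:\ s\le o\le t,\ x_o-x_s\le r\}.
\]
For $K\le r<x_t-x_s$, let $\nu(r)$ be the number of legs that meet $U_s(r)$ in positive length, and put $\eta(r)=\exp((\nu(r)-1)/\rho)$. Then $\eta(r)\ge\max\{1,\nu(r)/\rho\}$, and so
\[
\tau(U_s(r))\le\nu(r)\mu(r)\le\rho\,\eta(r)\mu(r).
\]
For $r$ in this range we claim that
\begin{align}
\mu(Hr)&\le H\eta(r)\mu(r),\label{eq:grow}\\
\delta_t&\le H\eta(r)\mu(r)\qquad\text{if } r\ge2H\lambda\delta_t.\label{eq:last}
\end{align}
A slot counted in $\mu(Hr)$ but not in $\mu(r)$ satisfies the first condition of \eqref{eq:key}. It must therefore violate the second, which proves \eqref{eq:grow}. If \eqref{eq:last} fails, then $U_s(r)$ has length at least $H\lambda\delta_t$ and is traversed in time less than $\rho\delta_t/H$. Its mean speed is then at least $\lambda/\rho$, and \eqref{eq:base} gives $H\lambda\delta_tf(\lambda/\rho)\le Z_f$. This is Case 1, so \eqref{eq:last} holds.

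Let $D=\min\{x_t-x_s,\,2H^2\lambda\delta_t\}$, so that $D>HK$. Fix $r_0\in\{K,2K,4K,\dots,2^{h-1}K\}$ and put $r_j=H^jr_0$. Let $q\ge1$ be the least index with $r_q\ge D$. We have $\delta_t\le H\eta(r_{q-1})\mu(r_{q-1})$. Indeed, this follows from \eqref{eq:grow} if $r_q\ge x_t-x_s$, and from \eqref{eq:last} otherwise. Also $H^q=r_q/r_0<HD/K$. Applying \eqref{eq:grow} repeatedly, and then \eqref{eq:hard}, we get
\[
\delta_t\le H^q\mu(r_0)\prod_{j<q}\eta(r_j)<\frac{2H^3\lambda\delta_t}{K}\cdot\frac{4H^3K}{\rho\lambda}\prod_{j<q}\eta(r_j).
\]
By \eqref{eq:par}, the product exceeds $\rho/(8H^6)\ge N^{1/4}$. Taking logarithms gives
\begin{equation}\label{eq:count}
\sum_{j<q}\big(\nu(r_j)-1\big)>\frac{\rho\ln N}4 .
\end{equation}
As $r_0$ runs over its $h$ values, the numbers $r_j/K$ are distinct powers of two. The intervals $U_s(r_j)$ thus have disjoint interiors, and the interior of $U_s(r_j)$ contains at least $\nu(r_j)-1$ of the points $x_1,\dots,x_m$. Summing \eqref{eq:count} over $r_0$ gives $m>h\rho\ln N/4=N$, a contradiction.
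\end{proof}

\begin{remark}
The proof shows where the two logarithms come from. Each sequence of distances $r_0,r_1,\dots$ needs $\Omega(\rho\log N)$ slots, and there are $\Omega(\log N)$ interleaved sequences.
\end{remark}

Many customers may rely on the same part of the baseline, so their detours must be combined. Group the customers of Case 3 by the pair $(c,s)$. Among the pairs $(r,o)$ that Lemma~\ref{lem:key} provides for the members of a group, choose one with the smallest $o$. We call $(c,s,r,o)$ a \emph{request}. The slots $s,\dots,o$ lie in the window of every member.

Scan the requests in non-decreasing order of $o$. \emph{Attach} $(c,s,r,o)$ to a previously accepted request $(c',s',r',o')$ if there is one with
\begin{equation}\label{eq:attach}
s\le o',\qquad x_{o'}-x_s\le2Hr',\qquad K_c\le Hr'.
\end{equation}
Otherwise \emph{accept} it and attach it to itself, in which case \eqref{eq:attach} also holds. The group is served in slot $o'$, which is feasible because $s\le o'\le o$.

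Let $R_k$ be the largest value of $Hr$ among the accepted requests with $o=k$, or zero if there is none. The detour in slot $k$ consists of the part of the baseline in $[x_k-2R_k,x_k]$ and the short walks of the groups served there. These walks belong to classes with $K_c\le R_k$, so by \eqref{eq:class} their total length is at most $2R_k$. The detour therefore has length at most $4R_k$.

\begin{lemma}\label{lem:overlap}
The vector $R$ is $4$-affordable.
\end{lemma}
\begin{proof}
Consider accepted requests $(c',s',r',o')$ and $(c,s,r,o)$, scanned in this order, such that $U_{s'}(r')$ and $U_s(r)$ share a point $z$. Then $x_s<z\le x_{s'}+r'<x_{o'}$, so $s<o'$. Also $x_{s'}<z\le x_s+r$, so $x_{o'}-x_s\le Hr'+r$. Since $K_c\le r$, all of \eqref{eq:attach} would hold if $r\le Hr'$. Hence $r>Hr'$. In other words, accepted requests whose intervals meet have values of $r$ that differ by a factor greater than $H$.

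For each accepted request, let $U^\circ$ be obtained from $U_s(r)$ by removing the first $r/(4N)$ units of every leg, or the whole leg if it is shorter. Then $|U^\circ|\ge r/4$. If $z\in U^\circ$ lies inside leg $k$, then $x_k\ge x_s$, and
\[
z-x_k\le r\le4N(z-x_k).
\]
Since $4N<H^{11}$, the point $z$ belongs to at most $11$ of the sets $U^\circ$. By \eqref{eq:key}, each accepted request satisfies $Hr/(4\rho\delta_o)\le|U^\circ|/\tau(U^\circ)$. Summing over the accepted requests and using \eqref{eq:base},
\[
\Phi_f\Big(\frac R{4\rho}\Big)\le\frac H\rho\sum|U^\circ|\,f\Big(\frac{|U^\circ|}{\tau(U^\circ)}\Big)\le\frac{11H}{\rho}\,Z_f\le Z_f.\qedhere
\]
\end{proof}

\subsection{Completing the construction}
\begin{proof}[Proof of Proposition~\ref{prop:assign}]
The detour lengths of the three cases are $2$-, $4$- and $16$-affordable. With the customers that have $s>t$, the vector $y$ of all detour lengths is $44$-affordable. The loads are at most $e+2y$, which is $89$-affordable.
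\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}(a)]
Propositions~\ref{prop:slots} and~\ref{prop:assign} give one schedule $S$ with $c_f^{504\cdot89\rho}(S)\le\OPT_f$ for all $f\in\F_0$. Apply Proposition~\ref{prop:merge} to $S$ with $\alpha=2$. The result $S'$ has length $O(L\log n)$. Thus, for some $\rho'=O(n/\log^2n)$, it has length at most $\rho'L$ and satisfies $c_f^{\rho'}(S')\le\OPT_f$ for all $f\in\F_0$. Any $f\in\F$ equals $f(0)+f_0$ with $f_0\in\F_0$, and
\[
c_f^{\rho'}(S')\le f(0)L+\OPT_{f_0}\le\OPT_f.\qedhere
\]
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}
We now show that both upper bounds are tight. In the first two constructions, fixed customers force the vehicle along a line. Intermediate values of $n$ are obtained by duplicating a fixed customer.

\subsection{Quadratic fuel functions}
The vehicle moves away from a single flexible customer and gradually slows down. The later this customer is served, the longer and slower the detour is. For each choice we find a threshold speed at which it is bad.

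\begin{proof}[Proof of Proposition~\ref{prop:all}(b)]
Let $B\ge6$ be an integer, and put
\[
P=\Big\lceil\frac{2\ln B}{\ln(1+1/B)}\Big\rceil,\qquad Y=(1+1/B)^P\ge B^2,\qquad J=\lceil\log_2(2B+1)\rceil .
\]
Let $y_k=(1+1/B)^k$ for $0\le k\le(J+1)P$. The depot is at $y_0$, and there is a fixed customer at every other $y_k$. Leg $k$ goes from $y_k$ to $y_{k+1}$. It has length $y_k/B$ and \emph{phase} $j=\lfloor k/P\rfloor$. Choose the service times so that driving this leg directly requires speed $2^{-j}$, and choose $T$ so that the return to the depot requires speed $2^{-J}$. One flexible customer is at the origin. Its window runs from time $0$ to the service time at $y_{(J+1)P}$. There are $n=O(B\log^2B)$ customers, so it suffices to show that no route has stretch at most $B/4$.

A feasible route inserts the flexible customer into some leg $k$, of phase $j$. The length of that leg becomes $y_k+y_{k+1}=(2B+1)y_k/B$, and its mean speed becomes $(2B+1)2^{-j}$. Since $y_k\ge Y^j$, Jensen's inequality shows that every schedule $S$ on this route satisfies
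\begin{equation}\label{eq:lb}
c_f^{B/4}(S)\ge\frac{8Y^j}{B}\,f(2^{3-j}).
\end{equation}

If $j\le2$, take $f(v)=(v-1)_+^2$. The right side of \eqref{eq:lb} is positive. Inserting the customer in phase $J$ keeps all speeds at most $1$, so $\OPT_f=0$.

If $j\ge3$, take $f(v)=(v-2^{2-j})_+^2$. Since $2^j\le2^J\le5B$, the right side of \eqref{eq:lb} is at least $5Y^j/B^3\ge5BY^{j-2}$. Now insert the customer in leg $0$ instead. That leg has length at most $3$ and speed at most $3B$, so it costs at most $27B^2$. The other legs with positive cost have phase at most $j-3$. Their total length is at most $Y^{j-2}$, and their speeds are at most $1$. Hence
\[
\OPT_f\le27B^2+Y^{j-2}\le28Y^{j-2}<5BY^{j-2}.
\]

In both cases $\OPT_f$ is strictly below the right side of \eqref{eq:lb}. The gap persists when a small $\varepsilon>0$ is added to $f$. The resulting function comes from a positive quadratic rate $(v-v_F)^2+\varepsilon$.
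\end{proof}

\subsection{Road fuel functions}
Here there are $k$ levels of flexible customers. Each customer can be served by a short fast detour or by a long slow one, and the slow detours of each level are about as long as the whole line.

\begin{proof}[Proof of Proposition~\ref{prop:road}(b)]
Let $k\ge2$, $B=k^2$ and $X=B^k$. The \emph{level} of an integer $q\in[1,X]$ is the largest $j$ such that $B^j$ divides $q$. Consider the timetable that starts at the depot $0$, drives from $q-1$ to $q$ in one time unit, and pauses at $q$ for $B^j$ time units, where $j$ is the level of $q$. Place fixed customers at $q$ at the start and at the end of this pause. After the last pause, $X$ time units remain for the return. We call the drives and pauses \emph{periods}.

For each $q$ of level $j\ge1$, add a flexible customer of level $j$ and \emph{weight} $B^j$ at position $q-B^j$. Its window opens at the end of the pause at $q-B^j+B^j/k$. It closes at the end of the pause at $q$, which we call the customer's \emph{own} pause. The total weight lies between $kX/2$ and $kX$. There are $n\le3k^{2k}$ customers, so it suffices to prove a ratio of $\Omega(k)$.

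Serving each flexible customer in the first period of its window adds $2/k$ times its weight to the length. Hence $L\le4X$. Serving each one in its own pause, at speed $2$, shows that $\OPT_{v^2}\le2X+8kX\le9kX$.

A route determines the period in which each customer is served. Suppose first that the customers served in their own pauses have weight at least $kX/4$. These pauses are distinct, so the route has length at least $kX/2\ge kL/8$. Choose $v_F$ above all speeds of a shortest schedule. Then $\OPT_f=Lf(v_F)$, and the route costs at least $(k/8)\OPT_f$.

Otherwise, the customers served outside their own pauses have weight at least $kX/4$. Consider those served in one period, and let $j$ be their highest level. Windows of the same level share no period, so their total weight is at most $2B^j$. The period lasts at most $B^{j-1}$, and the vehicle travels at least $2B^j/k$ during it. Its cost under the function $v^2$ is therefore at least
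\[
\frac{(2B^j/k)^3}{B^{2j-2}}=8kB^j,
\]
which is at least $4k$ times that weight. Every schedule $S$ on the route thus has $c_{v^2}(S)\ge k^2X\ge(k/9)\OPT_{v^2}$. By \eqref{eq:road}, it has $c_f(S)\ge(k/10)\OPT_f$ when $v_F$ is small enough.
\end{proof}

\subsection{The impact of the modeling assumptions}
The JRSP of \citet{fukasawa} also allows several vehicles, service times and asymmetric distances. Each of these alone rules out a bound like that of Proposition~\ref{prop:all}(a). Stretch is defined as before, with a set of routes in place of a route when there are two vehicles.

\begin{proposition}\label{prop:unbounded}
If two vehicles, positive service times, or asymmetric distances are allowed, then the least stretch is unbounded over instances with at most four customers.
\end{proposition}
\begin{proof}
Let $V\ge2$. Each instance below has a solution with top speed at most $1$, and a solution of cost $O(V)$ under $f(v)=v$. Moreover, every choice of routes forces either a speed of at least $V$, or a distance of at least $V^3/2$ at mean speed at least $1/2$. In the first case, the function $(v-1)_+$ shows that the stretch is at least $V$. In the second case, the function $v$ shows that a stretch $\rho$ requires $V^3/(4\rho^2)=O(V)$. The stretch is therefore $\Omega(V)$ in both cases. We always take $T$ so large that the return to the depot has speed and cost at most $1$.

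\emph{Two vehicles.} On a line with the depot at $0$, place fixed customers at $V^3$, $0$ and $1$. Their service times are $t-V^3$, $t$ and $t+1/V$, where $t$ is very large. Either the last two customers share a vehicle, or one of them shares a vehicle with the first.

\emph{Service times.} On a line with the depot at $1$, place fixed customers at $1$, $V^3$ and $V^3$. Starting from time $0$, the intervals between their visits last $t+2/V$, $t/2$ and $t+2V^3$, where $t$ is very large. A flexible customer at $0$ has service duration $t$, and its window consists of these three intervals. It can only be served in the first or the third.

\emph{Asymmetric distances.} Join the depot and a flexible customer by arcs of length $1$ in both directions. Add a point $p$, with an arc of length $0$ from the depot and an arc of length $V^3$ back to it, and take shortest-path distances. Two fixed customers at $p$ have service times $2/V$ and $2/V+V^3+2$. The flexible window runs from $0$ to the second of these times. The flexible customer is served either before both fixed customers or between them.

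In each instance, the two alternatives give the two cases above and the two required solutions.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The best timetable for a given route does not depend on the fuel function, and we have determined how far this is from being true of the route itself. For one vehicle, the worst-case stretch over all convex functions is $\Theta(n/\log^2n)$, and quadratic functions already attain it. For the standard road family, the worst-case approximation ratio is $\Theta(\log n/\log\log n)$. The difference arises because road functions are, up to a factor of two, combinations of distance and one power of speed, whereas a quadratic function can single out any threshold speed. Our lower-bound instances use distances and speeds on many scales. It would be useful to know the corresponding bounds in terms of the permitted range of speeds.

\begin{appendices}
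\section{Proof of Lemma~\ref{lem:slots}}\label{app:slots}
For each window $[a,b]$, including the two at the depot, call $a+\sigma(a)/4$ and $b-\sigma(b)/4$ \emph{candidates}. Note that $\sigma(a),\sigma(b)\le b-a$. There are at most $2n+2$ candidates, and they lie in $[0,T]$. Let $\{\theta_0<\dots<\theta_m\}$ be a maximal set of candidates in which distinct members satisfy
\[
|\theta-\theta'|>\max\{\sigma(\theta),\sigma(\theta')\}/10 .
\]
This gives property 1. By maximality and the Lipschitz property, every candidate $z$ has a member $\theta$ with $|z-\theta|\le(\sigma(z)+|z-\theta|)/10$, that is, $|z-\theta|\le\sigma(z)/9$.

For $z=a+\sigma(a)/4$ we have $\sigma(z)\le5\sigma(a)/4$, so $|z-\theta|\le5\sigma(a)/36$. It follows that $0\le\theta-a\le\frac25\sigma(a)$, and hence $\sigma(\theta)\ge\frac35\sigma(a)\ge\theta-a$. In the same way, some member $\theta'$ satisfies $0\le b-\theta'\le\frac25\sigma(b)$ and $\sigma(\theta')\ge b-\theta'$.

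If $a=b$, then $\theta=a$. This proves property 2, and shows that $\theta_0=0$ and $\theta_m=T$. If $a<b$, then $a\le\theta<\theta'\le b$. The slots between $\theta$ and $\theta'$ lie in $[a,b]$. Their enlargements $I_k^*$ cover $[\theta-\sigma(\theta),\theta'+\sigma(\theta')]\supseteq[a,b]$, which proves property 3. \qed

\section{Properties of the maximal function}\label{app:max}
The following inequalities are standard forms of the Hardy--Littlewood maximal theorem \citep[see][Chapter I]{stein}. We include the proof to fix the constants.

\begin{lemma}\label{lem:max}
Let $w\ge0$ be bounded and measurable on $[0,T]$. Then $|\{\M w>\lambda\}|\le(2/\lambda)\int w$ for all $\lambda>0$. If $f\in\F_0$ and $g(v)=vf(v)$, then $\int g(\M w/8)\le\int g(w)$.
\end{lemma}
\begin{proof}
A compact subset of $\{\M w>\lambda\}$ is covered by finitely many intervals on which the average of $w$ exceeds $\lambda$. A minimal subcover contains no point more than twice. This proves the first inequality.

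Applying it to $w\mathbf{1}_{\{w>\lambda\}}$ gives $|\{\M w>2\lambda\}|\le(2/\lambda)\int_{\{w>\lambda\}}w$. We have $g(\M w/4)\le2^jf(2^j)$ on the set where $2^{j+1}<\M w\le2^{j+2}$. Summing over $j\in\mathbb{Z}$ and using \eqref{eq:scale},
\[
\int g(\M w/4)\le2\int w\sum_{j:\,2^j<w}f(2^j)\le4\int wf(w).
\]
Finally, $g(v/2)\le g(v)/4$ by \eqref{eq:scale}.
\end{proof}
\end{appendices}

\end{document}
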